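# Eliminating the Stack from Input-Driven Logic Programs on Infinite Lists

Claude

*Autonomous unpublished manuscript*

**Abstract.** The verification method of Pettorossi, Proietti and Senni transforms a logic program on infinite lists into a *monadic* program. We determine when an equivalent monadic program exists for the locally stratified *input-driven* programs. These programs have no existential variables and have one stack argument, whose height is dictated by the list. We show that the problem is 2-EXPTIME-complete, and we give a transformation that produces a monadic program whenever there is one. Its output has doubly exponential size, and this cannot be avoided. The main step is a solution of the regularity problem for visibly pushdown ω-languages. That problem is decidable in polynomial time for deterministic visibly pushdown automata with stair parity acceptance, and it is EXPTIME-complete for nondeterministic ones with Büchi acceptance.

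## 1 Introduction

Many properties of reactive systems with recursive procedures refer to the matching between calls and returns. Such properties can be specified by: (i) visibly pushdown automata on infinite words (Alur and Madhusudan 2004), (ii) temporal logics of calls and returns (Alur et al. 2004), and (iii) logic programs that read an infinite list while updating a stack. The stack may be essential to a property, or it may be only a convenient way of stating it. In the second case finite state methods apply, provided that the stack can be removed.

Pettorossi et al. (2010) introduced logic programs on infinite lists, called *ω-programs*, and a method for verifying them. The method first derives a *monadic* ω-program by rules that preserve the perfect model, and then runs a decision procedure. They observed that no algorithm performs the first step for all programs. They suggested that it could be automated for significant subclasses, and they named infinite state systems as an intended application.

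We give a complete automatic transformation for one infinite state class, the locally stratified *input-driven* ω-programs. These programs use an unbounded stack together with nondeterminism, conjunction and negation. The transformation either returns an equivalent monadic program or correctly reports that none exists. It works through automata and does not construct an unfold/fold derivation.

The problem behind it is to decide whether a visibly pushdown ω-language is ω-regular. Cohen and Gold (1978) raised the regularity question for deterministic pushdown ω-automata, and Löding and Repke (2012) answered it for weak acceptance. Visibly pushdown ω-languages include sets that no deterministic pushdown automaton with an ordinary parity condition accepts. To our knowledge, their regularity problem was not known to be decidable. We prove that:

(i) for deterministic visibly pushdown automata with stair parity acceptance, regularity is decidable in polynomial time, and in the positive case a monadic program is computed in polynomial time;

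(ii) for nondeterministic Büchi visibly pushdown automata, regularity is EXPTIME-complete;

(iii) for locally stratified input-driven ω-programs, the existence of an equivalent monadic program is 2-EXPTIME-complete, and doubly exponential size is sufficient and sometimes necessary.

Section 2 defines the programs and automata. Section 3 presents the transformation, and Section 4 states its correctness. Section 5 gives the complexity results, and Section 6 discusses related work. The proofs are in the Appendix.

## 2 Input-Driven Programs on Infinite Lists

We follow the notation of Pettorossi et al. (2010). Let $\Sigma$ be a finite alphabet. In an ω-program, each predicate has at most one argument ranging over $\Sigma^\omega$. The term $\llbracket a|X\rrbracket$ denotes the infinite list with head $a$ and tail $X$.

A program is *locally stratified* if its ground atoms can be given countable ordinals that do not increase from the head of a clause instance to a positive body atom, and that decrease from the head to a negated atom. Such a program $P$ has a perfect model $M(P)$. It is the least model of the clause instances obtained by evaluating the negative literals in $M(P)$.

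All our programs are finite and have a distinguished predicate $\mathit{prop}$. We put $L(P)=\{w\in\Sigma^\omega\mid \mathit{prop}(w)\in M(P)\}$. Two programs are *equivalent* if they have the same language.

A program is *monadic* if: (i) each head is nullary or of the form $q(\llbracket a|X\rrbracket)$ with $a\in\Sigma$, (ii) each body atom is nullary or of the form $q'(Y)$ with $Y$ a list variable, and (iii) the program is stratified by levels of predicates, in such a way that a body atom whose variable is absent from the head has a lower level than the head.

From now on, $\Sigma$ is partitioned into *calls*, *returns* and *local letters*.

**Definition 1 (Input-Driven Program).** An *input-driven* ω-program consists of one clause $\mathit{prop}(X)\leftarrow \pm p_0([\,],X)$ and of clauses of the following forms. Here $\pm$ is an optional negation, $Z$ and $Z_j$ are constants, and bodies may be empty.

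$$
\begin{array}{ll}
p(K,\llbracket a|X\rrbracket)\leftarrow \bigwedge_j \pm p_j([Z_j|K],X) & a \text{ a call}\\
p(K,\llbracket a|X\rrbracket)\leftarrow \bigwedge_j \pm p_j(K,X) & a \text{ a local letter}\\
p([Z|K],\llbracket a|X\rrbracket)\leftarrow \bigwedge_j \pm p_j(K,X) & a \text{ a return}\\
p([\,],\llbracket a|X\rrbracket)\leftarrow \bigwedge_j \pm p_j([\,],X) & a \text{ a return}
\end{array}
$$

**Example 1.** Let $\Sigma$ consist of a call $c$ and a return $r$. Consider the clauses

$$
\begin{array}{ll}
\mathit{back}([1|K],\llbracket r|X\rrbracket)\leftarrow &
\mathit{open}(K,\llbracket c|X\rrbracket)\leftarrow\neg\mathit{back}([1|K],X)\\
\mathit{some}(K,\llbracket c|X\rrbracket)\leftarrow\mathit{back}([1|K],X) &
\mathit{stop}(K,\llbracket c|X\rrbracket)\leftarrow\neg\mathit{some}([0|K],X)
\end{array}
$$

together with the following clauses for each of the four predicates $p$:

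$$
\begin{array}{l}
p(K,\llbracket c|X\rrbracket)\leftarrow p([0|K],X)\\
p([0|K],\llbracket r|X\rrbracket)\leftarrow p(K,X)\\
p([\,],\llbracket r|X\rrbracket)\leftarrow p([\,],X)
\end{array}
$$

The clause $\mathit{prop}(X)\leftarrow\neg\mathit{open}([\,],X)$ says that every call returns. This property is not ω-regular, since it holds for $c^ir^j(cr)^\omega$ iff $i\le j$. The clause $\mathit{prop}(X)\leftarrow\neg\mathit{stop}([\,],X)$ says that every call is followed by a later call that returns. This property is ω-regular: it holds iff the list is $r^\omega$ or contains both letters infinitely often. ∎

The *height* $h(u)$ of a word $u$ is its number of calls minus its number of returns. A word is *well matched* if it has height 0 and no prefix of negative height. Its *depth* is then the greatest height of a prefix. A call *matches* a later return if the factor between them is well matched.

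Every finite or infinite word splits uniquely into *blocks*. These are the outermost factors $cmr$, where the call $c$ matches the return $r$, and the single letters outside those factors. No unmatched return follows an unmatched call. The *residuals* of a language $H$ are the sets $u^{-1}H=\{w\mid uw\in H\}$.

A *visibly pushdown automaton* (VPA) starts with the empty stack and reads one letter per move. It pushes one symbol on a call, ignores the stack on a local letter, and pops on a return. A return on the empty stack reads $\bot$ and leaves the stack empty. VPAs are nondeterministic and accept finite words by final state. A *Büchi VPA* accepts infinite words by visiting final states infinitely often.

A *stair* of an infinite run is a position after which the stack never gets lower. In a run from the empty stack, the stairs are the block boundaries. A *stair automaton* is a deterministic complete VPA with a *priority* $\Omega(q)\in\mathbb N$ for each state $q$. It accepts if the least priority occurring at infinitely many stairs is even.

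We use the following published facts.

**(F1)** VPAs and Büchi VPAs have polynomial constructions for union, for intersection, and for concatenation with a VPA language on the left. Their emptiness is decidable in polynomial time. Universality of VPAs is EXPTIME-complete (Alur and Madhusudan 2004).

**(F2)** A Büchi VPA can be converted into a stair automaton in exponential time (Löding et al. 2004). Conversely, the language of a stair automaton and its complement have Büchi VPAs computable in polynomial time. These guess the unmatched calls and the least recurring priority.

**(F3)** An alternating Büchi automaton with $k$ states can be converted into a nondeterministic one with $2^{O(k)}$ states (Miyano and Hayashi 1984). It can therefore be converted into a deterministic parity automaton with $2^{2^{O(k)}}$ states (Piterman 2007).

**Proposition 1 (Programs and Automata).** (i) The language of a monadic program with $k$ predicates is accepted by a Büchi automaton with $2^{O(k)}$ states. (ii) For a locally stratified input-driven program $P$ of size $n$, a stair automaton for $L(P)$ can be computed in time $2^{2^{O(n)}}$.

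## 3 Transformation Steps

Fix a stair automaton $\mathcal A$ with states $Q$, initial state $q_0$ and language $L$. A configuration is a pair $(q,\gamma)$, with the top of the stack $\gamma$ on the right. We write $(q,\gamma)\cdot u$ for the configuration reached by reading $u$.

A state $q$ is *ground* if $(q,\varepsilon)$ is reachable. We then write $L(q)$ for the language accepted from $(q,\varepsilon)$. The *ground visits* of a run are the states of its configurations with empty stack. The *ground graph* has the ground states as vertices, and an edge labelled by a block $y$ whenever $(q,\varepsilon)\cdot y=(q',\varepsilon)$.

**Definition 2 (Component).** A *component* of priority $d$ is a maximal strongly connected set $C$ in the ground graph restricted to priorities $\ge d$, such that $C$ contains a state of priority $d$ and an edge labelled by a single return letter. We write $\Omega(C)=d$.

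For $q\in C$, let $K_C(q)$ be the set of lists with infinitely many unmatched returns whose run from $(q,\varepsilon)$ has all its ground visits in $C$. Let $P_C(q)$ be the set of finite prefixes of these lists.

There are at most $|Q|$ components. Each $K_C(q)$ is nonempty, and $P_C(q)$ consists of the prefixes of the labels of closed paths at $q$ in $C$. Moreover,

$$
K_C(q)=\{w\mid \text{all prefixes of } w \text{ are in } P_C(q) \text{ and their heights are unbounded below}\}.\tag{1}
$$

We also use a formal symbol $\top$, which is not a component. Every ground state belongs to $\top$, and we put $\Omega(\top)=-1$ and $K_\top(q)=L(q)$.

**Definition 3 (Flatness).** Let $C$ be a component or $\top$. We call $C$ *flat* if $K_C(q)$ has finitely many residuals for every $q\in C$.

Next we define an operation that empties the stack. A *summary* is a pair $(p,q)$ such that some well matched word leads from $p$ to $q$. Draw an edge from the summary $(p,q)$ to the summary $(p',q')$ if there are well matched words $m',m''$, a call $c$, a return $r$ and a symbol $Z$ with

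$$(p,\varepsilon)\cdot m'c=(p',Z),\qquad (q',Z)\cdot rm''=(q,\varepsilon).$$

A summary is *pumpable* if it lies on a cycle. For each pumpable $(p,q)$, fix a simple cycle through it and witnesses for its edges. By nesting the witnesses we obtain its *pump* $(v,x)$ and a nonempty stack word $\beta$ such that, for all $\gamma$,

$$(p,\gamma)\cdot v=(p,\gamma\beta),\qquad (q,\gamma\beta)\cdot x=(q,\gamma).\tag{2}$$

Neither run pops a symbol of $\gamma$. The word $x$ has the form $r_1m_1\cdots r_km_k$, with returns $r_i$, well matched words $m_i$, and $1\le k\le|Q|^2$.

Put $D=|Q|^2+1$. A word is *deep* if it ends with a well matched factor of depth at least $D$. Let $\Delta$ be the set of deep words.

**Definition 4 (Cut and Expansion).** A *cut* of a deep word $y$ at a state $q$ is a factorization $y=y_1my_2$ such that: (i) $m$ is well matched, (ii) $y_1$ has an unmatched call, (iii) $y_2$ has an unmatched return and no unmatched call, and (iv) in the run from $(q,\varepsilon)$, the states before and after $m$ form a pumpable summary.

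If $(v,x)$ is the pump of that summary, an *expansion* of $y$ at $q$ is a word $\hat y=y_1mx^Ny_2$, where $N\ge|y|+2|Q|$ is a multiple of $|Q|!$.

The stack is empty after at most $|y|$ copies of $x$. From then on $x$ acts as a function on $Q$. Hence the run on $\hat y$ ends with the empty stack, and neither its last state nor its set of ground visits depends on $N$.

Let $C$ be a component or $\top$, and let $q,q'\in C$. We write $E_C(q,q')$ for the set of deep words having an expansion at $q$ whose run ends in $q'$ and has all its ground visits in $C$. We write $E_C(q,\dagger)$ for the set of deep words having an expansion at $q$ with a ground visit outside $C$. We put $K_C(\dagger)=\emptyset$.

**Definition 5 (Lasso).** A *lasso* is a tuple $(C,q,p,d,\tau)$, with $p\in Q$, $d$ a priority and $\tau\in\{0,1\}$, satisfying the following conditions.

1. Either $C=\top$, or $C$ is a flat component with $\Omega(C)\not\equiv d\pmod 2$. In both cases $q\in C$.
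2. Some deep word $u$ with $u^{-1}L=L(q)$ leads from $(q_0,\varepsilon)$ to the state $p$, with empty stack if $\tau=0$.
3. The set $W$ of *periods* is nonempty. A period is a deep word $y$ such that:
   - $y^{-1}L(q)=L(q)$ and $y^{-1}K_C(q)=K_C(q)$;
   - $y$ has no unmatched call if $\tau=0$, and no unmatched return if $\tau=1$;
   - the run on $y$ from $(p,\varepsilon)$ ends in the state $p$, and its least priority at the block boundaries of $y$ is $d$.

The lasso is *covered* if there are a flat component $C'$ and a state $q'\in C'$ with

$$\Omega(C')>\Omega(C),\qquad L(q')=L(q),\qquad W\subseteq P_{C'}(q').$$

Note that $W$ is closed under concatenation.

We describe the output clauses by an abbreviation. A word is *low* if it is nonempty and has no well matched factor of depth greater than $D$. A *path definition* is a finite graph with a start vertex, a VPA on each edge, and a finite set of *exits* at each vertex. An exit is a conjunction of literals, on one list variable, over previously defined predicates. The definition denotes the lists $y_1\cdots y_kw$, with $k\ge1$, such that the $y_i$ are low words accepted along a path from the start vertex and $w$ satisfies an exit at the end of that path. Lemma 6 translates path definitions into monadic clauses.

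The transformation has four steps.

**T1. Automaton Construction.** From the given program, compute $\mathcal A$ by Proposition 1.

**T2. Residual Test.** If $\top$ is not flat, answer *no*. Otherwise compute the flat components.

**T3. Covering Test.** If some lasso is not covered, answer *no*.

**T4. Clause Generation.** Return the monadic program given by the following path definitions. Here $C$ and $C'$ range over flat components.

(a) The predicate $\mathit{deep}$ has one edge, labelled $\Delta$, with exit *true*. The predicate $\mathit{ret}$ has one edge, labelled by the words $mr$ with $m$ well matched and $r$ a return, with exit *true*. The predicate $\mathit{fin}$ has one loop, labelled $\Sigma$, with exit $\neg\mathit{deep}$.

(b) For $q\in C$, the predicate $\mathit{dead}_{C,q}$ has vertices $C\cup\{\dagger\}$, start $q$, the edges $E_C$, and the exit *true* at $\dagger$.

(c) For ground $q$, the predicate $\mathit{stay}_{C,q}$ has the ground states as vertices, start $q$, and the edges $E_\top$. Its exits at $q'$ are the literals $\neg\mathit{dead}_{C,q''}$ with $q''\in C$ and $L(q'')=L(q')$.

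(d) Let $\pi=(p,b)$ and $\pi'=(p',b')$ range over $Q\times\{0,1\}$. Let $R(\pi,\pi')$ consist of the words $y$ leading from $(p,\varepsilon)$ to the state $p'$ such that $y$ has no unmatched return if $b=1$, and $b'=1$ iff $b=1$ or $y$ has an unmatched call. Let $\mathit{ok}_\pi$ be *true* if $b=0$, and $\neg\mathit{ret}$ if $b=1$.

For a family $H=(H_\pi)$ of literals or truth values, the predicate $(\Diamond H)_\pi$ has an edge $R(\pi,\pi')$ from a fresh start vertex to each $\pi'$, with exit $\mathit{ok}_{\pi'}\wedge H_{\pi'}$. False exits are omitted. For each priority $d$, put

$$\mathit{less}^d=\Diamond[\Omega<d],\qquad \mathit{last}^d=\Diamond\neg\Diamond[\Omega=d],$$

where a bracket denotes the family of truth values of the condition on the state.

(e) The predicate $\mathit{prop}$ has as vertices the ground states and the pairs $\pi$, with start $q_0$. It has the edges $E_\top$ between ground states, and an edge $R((q,0),\pi)$ from each ground $q$ to each $\pi$. Its exits are:

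$$
\begin{array}{lll}
\text{at } q: & \neg\mathit{fin}\wedge\mathit{stay}_{C,q}\wedge\bigwedge_{\Omega(C')>\Omega(C)}\neg\mathit{stay}_{C',q} & \text{for } \Omega(C) \text{ even},\\[2pt]
\text{at } \pi: & \neg\mathit{deep}\wedge\mathit{ok}_\pi\wedge\neg\mathit{less}^d_\pi\wedge\neg\mathit{last}^d_\pi & \text{for } d \text{ even}.
\end{array}
$$

## 4 Correctness of the Transformation

The first two lemmas show that expansions can be computed, and that they preserve residuals exactly in the flat case.

**Lemma 1 (Computing Expansions).** Every deep word has a cut at every state. The pumps can be chosen so that VPAs for all the sets $E_C(q,q')$ and $E_C(q,\dagger)$ are computable in polynomial time.

**Lemma 2 (Flatness Test).** Let $C$ be a component or $\top$. Then $C$ is flat iff

$$y^{-1}K_C(q)=K_C(q')\quad\text{for all } q\in C,\ q'\in C\cup\{\dagger\},\ y\in E_C(q,q').\tag{3}$$

This condition is decidable in polynomial time.

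For a flat component $C$, let $G_C$ be the set of lists $uw$ such that, for some $q\in C$, we have $u^{-1}L=L(q)$ and all prefixes of $w$ are in $P_C(q)$.

**Lemma 3 (Soundness of the Covering Test).** Suppose that $\top$ is flat and that every lasso is covered. Then each $w\in\Delta^\omega$ belongs to some $G_C$, and $w\in L$ iff $\max\{\Omega(C)\mid w\in G_C\}$ is even.

**Lemma 4 (Completeness of the Covering Test).** If $L$ is ω-regular, then $\top$ is flat and every lasso is covered.

**Theorem 1 (Regularity of Stair Automata).** For a stair automaton with language $L$, the following are equivalent:

(i) $L$ is ω-regular;

(ii) $\top$ is flat and every lasso is covered;

(iii) $L$ is the language of a monadic ω-program.

Steps T2–T4 run in polynomial time. They return a monadic program for $L$ if these conditions hold, and answer *no* otherwise.

On finite words, having finitely many residuals is equivalent to regularity. The next example shows why Step T3 is needed on infinite lists.

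**Example 2.** Let $L\subseteq\{c,r\}^\omega$ consist of the lists with finitely many unmatched calls. It is accepted by a stair automaton whose states $q_c$ and $q_r$ record the last letter, with priorities 1 and 2 and initial state $q_r$.

The language has only one residual, so it passes Step T2. The only component is $\{q_r\}$, which is flat and has priority 2. The lasso $(\{q_r\},q_r,q_r,1,1)$ has the period $c^{D+1}r^D$ and is not covered. Thus $L$ is not ω-regular. ∎

## 5 Deciding Regularity of ω-Programs by Program Transformation

Theorem 1 gives optimal complexity bounds for the two more succinct formalisms. The alphabet and its partition are part of the input.

**Theorem 2 (Büchi VPAs).** Deciding whether a Büchi VPA accepts an ω-regular language is EXPTIME-complete. In the positive case, a monadic program for that language is computable in exponential time.

**Theorem 3 (Input-Driven Programs).**

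(i) Let $P$ be a locally stratified input-driven program of size $n$. In time $2^{2^{O(n)}}$, Steps T1–T4 return an equivalent monadic program if one exists, and answer *no* otherwise.

(ii) Deciding whether such a monadic program exists is 2-EXPTIME-complete. Hardness holds for programs without negation.

(iii) There are input-driven programs without negation, of size polynomial in $k$, that have equivalent monadic programs, all of which have $2^{\Omega(2^k)}$ predicates.

Admissible transformation sequences preserve the perfect model (Pettorossi et al. 2010). Hence a negative answer also shows that no admissible sequence, however its definitions are chosen, gives $\mathit{prop}$ a monadic definition. After a positive answer, the second step of their verification method applies to the output.

It is decidable whether an ω-regular language is definable in linear temporal logic (Diekert and Gastin 2008). By Theorem 2, the same is therefore decidable for visibly pushdown ω-languages, including those specified in the logic of Alur et al. (2004).

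## 6 Related Work and Conclusions

Regularity of deterministic pushdown automata on finite words was decided by Stearns (1967), with a better bound by Valiant (1975). The pumping in Lemma 2 follows their approach. Göller and Parys (2020) developed related pumping arguments for bisimulation finiteness.

For visibly pushdown systems, Srba (2009) gave a polynomial regularity test for transition systems without acceptance conditions. Bárány et al. (2006) decided, on finite words, when the stack can be replaced by a counter. Regularity relative to the correct XML encodings is a different problem, and it is undecidable (Bednarczyk 2026).

On infinite words, Löding and Repke (2012) reduced the weak deterministic case to finite words; see also the survey by Löding (2014). Weak acceptance cannot express that an event occurs infinitely often. In our setting, Step T3 deals with such conditions.

The sets $P_C(q)$ are analogues of the safe languages of Abu Radi and Kupferman (2019). The description of a language by the greatest priority in Lemma 3 follows the chains of Ehlers and Schewe (2022), and is related to the layered automata of Casares et al. (2026). Those works study representations of ω-regular languages. The new point here is Lemma 5: if a stair automaton accepts an ω-regular language, then the regular components needed for lists in $\Delta^\omega$ already occur in its ground graph.

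Input-driven programs are close to the alternating visibly pushdown automata of Bozzelli (2007), whose emptiness problem is 2-EXPTIME-complete. Thus the decidability of $\exists X\,\mathit{prop}(X)$ for this class is not new. Our lower bound uses an encoding of the same kind as hers. Proposition 1 uses the summary technique of Löding et al. (2004).

Our results do not cover programs whose stack height depends on the clauses chosen, or programs with several stacks. We also leave open for which input-driven programs a monadic program can be derived using only the rules of Pettorossi et al. (2010).

## References

Abu Radi, B. and Kupferman, O. 2019. Minimizing GFG transition-based automata. *ICALP*.

Alur, R., Etessami, K. and Madhusudan, P. 2004. A temporal logic of nested calls and returns. *TACAS*.

Alur, R. and Madhusudan, P. 2004. Visibly pushdown languages. *STOC*, 202–211.

Bárány, V., Löding, C. and Serre, O. 2006. Regularity problems for visibly pushdown languages. *STACS*, 420–431.

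Bednarczyk, B. J. 2026. XML-streamability is undecidable. arXiv:2612.19827.

Bozzelli, L. 2007. Alternating automata and a temporal fixpoint calculus for visibly pushdown languages. *CONCUR*.

Casares, A., Löding, C. and Walukiewicz, I. 2026. Layered automata: A canonical model for automata over infinite words. arXiv:2601.15940.

Chandra, A., Kozen, D. and Stockmeyer, L. 1981. Alternation. *J. ACM* 28.

Cohen, R. and Gold, A. 1978. ω-computations on deterministic pushdown machines. *J. Comput. Syst. Sci.* 16.

Diekert, V. and Gastin, P. 2008. First-order definable languages. In *Logic and Automata: History and Perspectives*.

Ehlers, R. and Schewe, S. 2022. Natural colors of infinite words. arXiv:2207.11000.

Göller, S. and Parys, P. 2020. Bisimulation finiteness of pushdown systems is elementary. arXiv:2005.06285.

Löding, C. 2014. Decision problems for deterministic pushdown automata on infinite words. arXiv:1405.5596.

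Löding, C., Madhusudan, P. and Serre, O. 2004. Visibly pushdown games. *FSTTCS*.

Löding, C. and Repke, S. 2012. Regularity problems for weak pushdown ω-automata and games. *MFCS*.

Miyano, S. and Hayashi, T. 1984. Alternating finite automata on ω-words. *Theor. Comput. Sci.* 32.

Perrin, D. and Pin, J.-É. 2004. *Infinite Words*. Elsevier.

Pettorossi, A., Proietti, M. and Senni, V. 2010. Transformations of logic programs on infinite lists. *Theory and Practice of Logic Programming* 10. arXiv:1007.4157.

Piterman, N. 2007. From nondeterministic Büchi and Streett automata to deterministic parity automata. *Log. Methods Comput. Sci.* 3.

Srba, J. 2009. Beyond language equivalence on visibly pushdown automata. *Log. Methods Comput. Sci.* 5.

Stearns, R. E. 1967. A regularity test for pushdown machines. *Information and Control* 11, 323–340.

Valiant, L. G. 1975. Regularity and related problems for deterministic pushdown automata. *J. ACM* 22, 1–10.

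## Appendix A. Proofs for Sections 2 and 4

### Proof of Proposition 1

Consider the following game on signed ground atoms of a locally stratified program without existential variables. At $+A$, Prover chooses a clause instance with head $A$, and Refuter chooses a body literal. At $-A$ their roles are exchanged. Play moves to the atom of that literal, and the sign changes iff the literal is negative. A player who cannot choose loses. By local stratification, the sign is eventually constant in every infinite play. Prover wins such a play iff the final sign is negative.

Call $+A$ *true* if $A\in M(P)$, and $-A$ *true* otherwise. At a true $+A$, Prover chooses a true body whose positive atoms appear earlier in the least model construction. At a true $-A$, she chooses a false literal of the given body. The play then stays in true positions and cannot remain positive forever, so she wins. Symmetrically, Refuter wins from all other positions.

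(i) In a monadic program, nullary predicates depend only on nullary predicates and on unary predicates of lower level. Literals whose variable is absent from the head also involve only lower levels. We may therefore replace the nullary atoms, and the existential closure of those literals in each body, by their truth values. The game for the remaining clauses is an alternating Büchi automaton with at most $2k$ states, the negative ones being accepting. Apply (F3).

(ii) Let $\Pi$ be the set of signed binary predicates. For a block or a well matched word $y$, and $S\subseteq\Pi$, let $F_y(S)$ consist of the signed predicates from which Prover can force a win within $y$ or an exit from $y$ in $S$. This set does not depend on the stack or on the rest of the list. Indeed, well matched words and unmatched calls do not inspect the old stack, and unmatched returns find it empty. We have $F_{yy'}=F_y\circ F_{y'}$ for well matched words, and $F_{cmr}$ is computable from $c$, $F_m$ and $r$.

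Define an alternating Büchi automaton over the alphabet of monotone maps on $2^\Pi$. In the state $\pi$, on the letter $F$, Prover chooses $S$ with $\pi\in F(S)$, and Refuter chooses the next state in $S$. The initial state is $\pm p_0$, and the negative states are accepting. Prover's strategies translate between the two games block by block. Since signs stabilize, this automaton accepts the sequence of maps of the blocks of $w$ iff $w\in L(P)$. By (F3), we obtain a deterministic parity automaton of size $2^{2^{O(n)}}$. Let $\delta$ be its transition function.

The stair automaton has states $(t,F)$, with the priority of $t$. It starts with the initial $t$ and $F=\mathrm{id}$. Its moves are as follows.

- On a call $c$, it pushes $(t,F,c)$ and enters $(\delta(t,F_c),\mathrm{id})$.
- On a local letter $a$, it enters $(\delta(t,F_a),F\circ F_a)$.
- On a return $r$ that pops $(t',F',c)$, it computes $G=F_{cmr}$ from $F_m=F$ and enters $(\delta(t',G),F'\circ G)$.
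- On a return $r$ with empty stack, it enters $(\delta(t,F_r),\mathrm{id})$.

At the stairs, the first components form the run of the parity automaton on the blocks. ∎

### Proof of Lemma 1

The last well matched factor of a deep word contains $D$ matched pairs, each nested directly in the previous one. The factors strictly inside these pairs give a path of $D>|Q|^2$ summaries. One of these summaries is therefore pumpable, and its factor gives a cut.

Compute the summaries by saturation. Start from the empty word and the local letters, and close under concatenation and under $m\mapsto cmr$. Keep the first witness found for each summary, represented by pointers to earlier witnesses. For each witness and each starting state, record the last state and the set of states at block boundaries. These data compose, so they are computed in polynomial time. We build the pumps from these witnesses.

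Fix a pumpable summary $(p_1,q_1)$ with $x=r_1m_1\cdots r_km_k$. Consider the run on $x^N$ from $(q_1,\gamma)$, where $\gamma\ne\varepsilon$. Each piece $r_im_i$ removes one symbol until the stack is empty. Let $t$ be the state just after the last symbol is popped.

The set of ground visits is determined by $t$ and $|\gamma|\bmod k$. So is the length $\ell\le|Q|$ of the cycle of $x$ that the run enters. Since $\ell$ divides $N$, the last state is determined by $t$ and $|\gamma|\bmod k\ell$. Thus a finite automaton of polynomial size can read $\gamma$ from the top, guess and check $\ell$, and determine both the last state and whether all ground visits lie in $C$.

Reverse this automaton and complete it with a rejecting sink. A VPA can run it on the current stack of $\mathcal A$, by saving its state at each call and restoring it at the matching return. This gives VPAs for the words $y_1$, classified by the summary, by the outcome of $x^N$, and by whether $y_1$ has a ground visit outside $C$.

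Concatenate them with VPAs for the well matched words $m$ from $p_1$ to $q_1$, and with VPAs that simulate $\mathcal A$ on $y_2$ from the ground state reached after $x^N$. Take the appropriate unions and intersect with $\Delta$. All these constructions are polynomial by (F1). ∎

### Proof of Lemma 2

Let $H=K_C(q)$. The residual $u^{-1}H$ depends only on the configuration $(q,\varepsilon)\cdot u$ and on whether that run has a ground visit outside $C$. Condition (3) says that $\hat y^{-1}H=y^{-1}H$ for every expansion $\hat y$ of $y$ at $q$.

Suppose that $C$ is flat. Take a cut $y_1my_2$ with pump $(v,x)$, and put $u_j=y_1v^jm$. There are $i\ge0$ and $k\ge1$ with $u_i^{-1}H=u_{i+k}^{-1}H$. By (2), the words $u_jx^j$ and $u_0$ lead to the same configuration. They also have the same ground visits, because the stack after $y_1$ is nonempty. Reading $x^{i+k}$ after $u_i$ and after $u_{i+k}$ therefore gives

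$$(u_0x^k)^{-1}H=u_0^{-1}H.$$

This proves $\hat y^{-1}H=y^{-1}H$ when $k$ divides $N$. The left side is the same for all permitted $N$, so (3) holds.

Conversely, assume (3). Then residuals of $H$ by deep words take at most $|Q|+1$ values. Words leading to stacks of height less than $D$ give finitely many residuals. So let $u$ lead to $(p,\gamma\alpha)$ with $|\alpha|=D$.

If a continuation $w$ never pops all of $\alpha$, then whether $uw\in H$ depends only on $p$, $\alpha$ and $w$. Otherwise, let $z$ be the shortest prefix of $w$ that pops $\alpha$, and let $p'$ be the state reached. Both depend only on $p$, $\alpha$ and $w$. The word $uz$ is deep, and $(uz)^{-1}H$ depends only on $u$ and $p'$. Hence $u^{-1}H$ is determined by $p$, $\alpha$, and a partial function from $Q$ to a fixed finite set. Thus $C$ is flat.

Finally, each $K_C(q)$ has a stair automaton of polynomial size. Condition (3) fails iff, for some $q,q'$, one of the sets

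$$\bigl(E_C(q,q')\,K_C(q')\bigr)\setminus K_C(q),\qquad \bigl(E_C(q,q')\,(\Sigma^\omega\setminus K_C(q'))\bigr)\cap K_C(q)$$

is nonempty. This is decidable in polynomial time by Lemma 1, (F1) and (F2). ∎

Applying Lemma 2 to the same expansion for both $\top$ and $C$ gives the following property.

**(∗)** *Suppose that $\top$ and the component $C$ are flat, that $q\in C$, and that $y\in P_C(q)$ is deep. Then some $q'\in C$ satisfies $y^{-1}L(q)=L(q')$ and $y^{-1}K_C(q)=K_C(q')$, and hence $y^{-1}P_C(q)=P_C(q')$.*

### Proof of Lemma 3

Let $w\in\Delta^\omega$, and let $d$ be the least priority recurring at the stairs of its run. Let $C$ be either $\top$, or a flat component with $w\in G_C$ and $\Omega(C)\not\equiv d\pmod2$. It suffices to find a flat component $C'$ with $w\in G_{C'}$ and $\Omega(C')>\Omega(C)$.

Every suffix of $w$ contains a well matched factor of depth at least $D$. So infinitely many blocks of $w$ have depth at least $D$. Let $I$ be the set of their end positions. These positions are stairs, and the factor between any two of them is deep.

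Suppose that $C$ is a component. Choose $w=u'w'$ and $\bar q\in C$ as in the definition of $G_C$. For almost every $i\in I$, the prefix $y$ of $w'$ that ends at $i$ is deep. By (∗), there is $q_i\in C$ with $L(q_i)=(u'y)^{-1}L$ and $K_C(q_i)=y^{-1}K_C(\bar q)$. If $C=\top$, take $u'=\varepsilon$ and $\bar q=q_0$, and obtain $q_i$ from Lemma 2.

Put $\tau=0$ if $w$ has infinitely many unmatched returns. In that case it has no unmatched call. Otherwise put $\tau=1$, and discard the positions before the last unmatched return, if there is one.

Choose an infinite subset of $I$ on which $q_i$ is a constant $q$ and the state of the run is a constant $p$. Thin it out so that the least stair priority between consecutive positions is $d$. It splits $w$ as $uy_1y_2\cdots$, where $u$ witnesses that $(C,q,p,d,\tau)$ is a lasso and all $y_j$ are periods.

Let $C'$ and $q'$ cover this lasso. Then $u^{-1}L=L(q')$, and every $y_1\cdots y_j$ belongs to $W\subseteq P_{C'}(q')$. Hence $w\in G_{C'}$. ∎

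The next lemma is the central step of the proof of completeness.

**Lemma 5 (Existence of Flat Components).** Let $L$ be ω-regular, and let $\zeta$ be a period of a lasso $(C,q,p,d,\tau)$. There are a flat component $C'$ with $\Omega(C')>\Omega(C)$, a state $q_2\in C'$ and a word $u$ such that $u^{-1}L(q_2)=L(q)$ and $u\zeta^2\in P_{C'}(q_2)$.

*Proof.* For $C=\top$, put $P_C(q')=\Sigma^*$. In every case the sets $P_C(q')$ are regular, by flatness.

We use standard facts about finite monoids (Perrin and Pin 2004). There is a surjective morphism $\varphi$ from $\Sigma^*$ to a finite monoid $S$ such that:

- $\varphi^{-1}(1)=\{\varepsilon\}$;
- $\varphi$ recognizes every $P_C(q')$;
- for every residual $\rho$ of $L$, the image $\varphi(y)$ determines both $y^{-1}\rho$ and, for nonempty $y$, whether $y^\omega\in\rho$.

We write $\rho s$ for $y^{-1}\rho$ when $\varphi(y)=s$. We say that $\rho$ *accepts* $s$ if $y^\omega\in\rho$. We also use *stability*: if $SsS=StS$, then $t\in sS$ implies $tS=sS$, and $t\in Ss$ implies $St=Ss$.

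By Definition 5, $\zeta^{-1}L(q)=L(q)$, all powers of $\zeta$ are in $P_C(q)$, and $\zeta^\omega\in L(q)$ iff $d$ is even.

*Part 1: an idempotent with words of negative height.* Run $\zeta^\omega$ from $(q,\varepsilon)$. The word $\zeta$ has no unmatched call or no unmatched return, so the state after each copy is a function of the state before it. Choose $k\ge2$ such that $\zeta^k$ and $\zeta^{2k}$ lead to the same state. Take a cut $\zeta=y_1my_2$ at that state, with pump $(v,x)$. Choose $N\ge1$ with $\varphi(x^N)$ idempotent, and put

$$z=\zeta^k\,(y_1v^Nmx^Ny_2)\,\zeta^{k-1}.$$

The factor $v^Nmx^N$ is well matched, has the same effect as $m$ in this run, and lies strictly inside a block. Hence the runs on $z^\omega$ and $\zeta^\omega$ have the same sequence of configurations at their stairs.

Let $e_0$ be the idempotent power of $\varphi(z)$. It follows that $L(q)e_0=L(q)$, that $\varphi^{-1}(e_0)\subseteq P_C(q)$, and that $L(q)$ accepts $e_0$ iff $d$ is even. Also $e_0\in\varphi(\zeta^2)S$. Replacing $x^N$ by its powers shows that $\varphi^{-1}(e_0)$ contains words of arbitrarily negative height.

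*Part 2: an extremal choice.* A *candidate* is a pair $(q_1,e)$, with $q_1\in C$ and $e$ idempotent, such that:

(a) $e=ae_0b$ for some $a,b\in S$ with $L(q_1)a=L(q)$;

(b) $L(q_1)e=L(q_1)$, and $L(q_1)$ accepts $e$ iff $d$ is even;

(c) $\varphi^{-1}(e)\subseteq P_C(q_1)$.

The pair $(q,e_0)$ is a candidate. Choose a candidate $(q_1,e)$ for which $SeS$ is minimal under inclusion. By (a), $\varphi^{-1}(e)$ contains words of arbitrarily negative height.

*Part 3: the component.* A *node* is a pair $(q',s)$ such that $sS=eS$ and some word of image $s$ leads from $(q_1,\varepsilon)$ to $(q',\varepsilon)$. Every word $y$ with $\varphi(y)S=eS$ can be extended to reach a node. To see this, first extend it to a word of image $e$. Then read a word of image $e$ and sufficiently negative height, stopping when the stack is empty.

There are finitely many nodes. Choose a node $(q_2,s)$ that can be reached again from every node reachable from it. Put

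$$F=\{y\mid s\varphi(y)S=sS\},\qquad \Lambda=\{y\mid (q_2,\varepsilon)\cdot y=(q_2,\varepsilon),\ s\varphi(y)=s\}.$$

The set $F$ is regular and closed under prefixes. By the choice of the node, every word of $F$ is a prefix of a word of $\Lambda$.

Let $d'$ be the least priority of a ground visit in the runs from $(q_2,\varepsilon)$ on words of $\Lambda$. These visits lie in one maximal strongly connected set $C'$ of the ground graph restricted to priorities $\ge d'$.

Fix $s'$ with $ss'=e$. A word of image $s'$ followed by any word of image $e$ belongs to $F$. So $F$ contains a word of negative height, and $C'$ contains an edge labelled by a return letter. Thus $C'$ is a component of priority $d'$, and $F\subseteq P_{C'}(q_2)$.

If $C$ is a component, then by (c) all those visits lie in $C$. Hence $d'\ge\Omega(C)$ and $C'\subseteq C$.

*Part 4: its priority.* Choose $y_0\in\Lambda$ that begins with a word of image $s'e$, has a ground visit of priority $d'$, and has an idempotent image $f$. Such a word is obtained by concatenating two words of $\Lambda$ and taking a power.

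We have $f\in s'eS$ and $sf=s$. Therefore $SfS=SsS=SeS$, and stability gives $f=ts$ for some $t$. Since $es=s$,

$$s\,(fs')=e,\qquad (fs')\,s=tss's=tes=f.$$

We also have $L(q_1)s=L(q_2)$. The identity $(yy')^\omega=y(y'y)^\omega$ now shows that $L(q_1)$ accepts $e$ iff $L(q_2)$ accepts $f$. The latter holds iff $d'$ is even, as the run on $y_0^\omega$ shows. Hence $d'\equiv d\pmod 2$, and so $d'>\Omega(C)$.

*Part 5: its flatness.* Let $y$ label a closed path at $q_2$ in $C'$, and let $g$ be the idempotent power of $\varphi(y_0y)$. We check that $(q_2,g)$ is a candidate. Condition (a) holds because $g\in s'ae_0S$ and

$$L(q_2)s'a=L(q_1)ea=L(q).\tag{4}$$

Conditions (b) and (c) hold because the powers of $y_0y$ label closed paths at $q_2$ in $C'$ with least priority $d'$.

Since $g\in SeS$, minimality gives $SgS=SeS=SfS$. Since $g\in f\varphi(y)S$, we get $Sf\varphi(y)S=SfS$. Stability gives $f\varphi(y)S=fS$. Multiplying on the left by $s$ shows that $y\in F$.

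Thus $P_{C'}(q_2)=F$ is regular. By (1), $K_{C'}(q_2)$ has finitely many residuals. Every other $K_{C'}(q')$ is one of them, so $C'$ is flat.

Finally, take $u$ with $\varphi(u)=s'a$. By (4), $u^{-1}L(q_2)=L(q)$. Moreover $s=sf\in s\varphi(u\zeta^2)S$, so $u\zeta^2\in F=P_{C'}(q_2)$. ∎

### Proof of Lemma 4

An ω-regular language has finitely many residuals, so $\top$ is flat. Suppose that a lasso $(C,q,p,d,\tau)$ with set of periods $W$ is not covered. Let $\mathcal P$ be the finite family of the sets $P_{C'}(q')$ with $C'$ flat, $\Omega(C')>\Omega(C)$ and $L(q')=L(q)$. No member of $\mathcal P$ contains $W$.

If $H\in\mathcal P$ and $y\in W\cap H$, then $y^{-1}H\in\mathcal P$ by (∗). So there is $y'\in W$ with $yy'\notin H$. The members of $\mathcal P$ are closed under prefixes. Treating them one after another, we obtain a single $\zeta\in W$ that lies outside all of them.

Take $C'$, $q_2$ and $u$ from Lemma 5. The word $u\zeta$ is deep, and $(u\zeta)^{-1}L(q_2)=L(q)$. By (∗), the set $(u\zeta)^{-1}P_{C'}(q_2)$ belongs to $\mathcal P$. But this set contains $\zeta$, a contradiction. ∎

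**Lemma 6 (Clauses for Path Definitions).** A path definition over a monadic program can be realized by adding monadic clauses computable in time polynomial in its size and in $D$.

*Proof.* Make the state sets of the VPAs on the edges disjoint. For a state $s$ and $b\in\{0,1\}$, let $\mathit{Next}(s,b)$ contain the atom $\mathit{top}_{s,b}(X)$. If $s$ is final on an edge entering a vertex $\nu$, let it also contain the exits of $\nu$, and the atoms $\mathit{top}_{s',0}(X)$ for the initial states $s'$ of the edges leaving $\nu$.

For $G$ a member of some $\mathit{Next}(s,b)$ or an atom $\mathit{in}_{s,Z,t}(X)$, introduce the clauses

$$\mathit{skip}_{j,G}(\llbracket a|X\rrbracket)\leftarrow \mathit{skip}_{j+h(a),G}(X)\qquad(1\le j\le D,\ \ j+h(a)\le D),$$

where $\mathit{skip}_{0,G}(X)$ stands for $G$. Introduce also the following clauses, for all states $t,s''$ and stack symbols $Z$ of the VPA concerned.

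- For a return transition from $s$ to $s'$ on $a$ that pops $Z'$:
$$\mathit{in}_{s,Z',s'}(\llbracket a|X\rrbracket)\leftarrow$$
- For a return transition from $s$ to $s'$ on $a$ with empty stack:
$$\mathit{top}_{s,0}(\llbracket a|X\rrbracket)\leftarrow G\qquad (G\in\mathit{Next}(s',0))$$
- For a local transition from $s$ to $s'$ on $a$:
$$
\begin{array}{ll}
\mathit{in}_{s,Z,t}(\llbracket a|X\rrbracket)\leftarrow\mathit{in}_{s',Z,t}(X)\\
\mathit{top}_{s,b}(\llbracket a|X\rrbracket)\leftarrow G & (G\in\mathit{Next}(s',b))
\end{array}
$$
- For a call transition from $s$ to $s'$ on $a$ that pushes $Z'$:
$$
\begin{array}{ll}
\mathit{in}_{s,Z,t}(\llbracket a|X\rrbracket)\leftarrow\mathit{in}_{s',Z',s''}(X)\wedge\mathit{skip}_{1,G}(X) & (G=\mathit{in}_{s'',Z,t}(X))\\
\mathit{top}_{s,b}(\llbracket a|X\rrbracket)\leftarrow\mathit{in}_{s',Z',s''}(X)\wedge\mathit{skip}_{1,G}(X) & (G\in\mathit{Next}(s'',b))\\
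\mathit{top}_{s,b}(\llbracket a|X\rrbracket)\leftarrow G & (G\in\mathit{Next}(s',1))
\end{array}
$$

The new predicates occur only positively, so they form one new level of a monadic program. Their meaning follows by induction on finite derivations in one direction, and on the length of the prefix read in the other.

After a call, $\mathit{skip}_{1,G}$ holds iff the call is matched, the factor from the call to its return has depth at most $D$, and $G$ holds after that return. Within this depth bound, $\mathit{in}_{s,Z,t}$ holds iff the VPA can go from $s$ to $t$ by reading a well matched prefix and then a return that pops $Z$.

The predicates $\mathit{top}$ read each word $y_i$ block by block. The bit $b$ records that a call has been treated as unmatched. After that, no return can be read as a block, so the call is indeed unmatched in $y_i$.

The required predicate receives a copy of the clauses of each $\mathit{top}_{s,0}$, with $s$ initial on an edge leaving the start vertex. ∎

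### Proof of Theorem 1

Proposition 1 gives (iii) ⇒ (i), and Lemma 4 gives (i) ⇒ (ii). Assume (ii). We show that the program of Step T4 defines $L$.

The shortest deep prefix of a list is low. Hence $\mathit{deep}$ holds exactly for the lists that have a deep prefix. Call the other lists *shallow*. The predicate $\mathit{fin}$ holds exactly outside $\Delta^\omega$.

By repeatedly removing the shortest deep prefix, we split every list into low deep words, either infinitely many, or finitely many followed by a shallow list. By Lemma 1, these words label a path of edges $E_\top$ from any ground state. By Lemma 2, any path of such edges from $q$ to $q'$ that reads $u$ satisfies $u^{-1}L(q)=L(q')$. The same statements hold for the edges $E_C$ and the languages $K_C$ of a flat component, until $\dagger$ is reached.

*Case 1: $w\in\Delta^\omega$.* By the preceding remarks, $\mathit{dead}_{C,q}$ holds for a suffix of $w$ iff that suffix has a prefix outside $P_C(q)$.

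Let $w=uw'$ with $u^{-1}L=L(q)$. If $\mathit{stay}_{C,q}(w')$ holds, then $w\in G_C$ by definition. Conversely, if $w\in G_C$, then (∗) moves its witness to any sufficiently late boundary of the splitting of $w'$. So $\mathit{stay}_{C,q}(w')$ holds.

No exit of $\mathit{prop}$ at a pair $\pi$ applies, since no suffix of $w$ is shallow. By Lemma 3, the exits at ground states give $\mathit{prop}(w)$ iff $w\in L$.

*Case 2: $w\notin\Delta^\omega$.* No exit of $\mathit{prop}$ at a ground state applies. Describe a position of a run by $\pi=(p,b)$, where $p$ is its state and $b=1$ iff its stack is nonempty. If the remaining list is shallow, then the position is a stair iff $\mathit{ok}_\pi$ holds. At such a stair, $(\Diamond H)_\pi$ says that $H$ holds at some later stair.

Thus an exit at $\pi$ says that the position is a stair with a shallow remainder, that no later stair has priority less than $d$, and that infinitely many stairs have priority $d$. Since $d$ is even, $\mathit{prop}(w)$ implies $w\in L$.

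Conversely, let $w\in L$. Follow its splitting to a ground state $q$ and a shallow remainder in $L(q)$. A sufficiently late stair of the run on that remainder satisfies an exit.

It remains to bound the running time. Step T2 is polynomial by Lemma 2. The equalities $L(q)=L(q')$ and $K_C(q)=K_C(q')$ are decidable in polynomial time by (F1) and (F2).

For flat $C$, including $\top$, and $q,q'\in C$, a deep word $y$ satisfies $y^{-1}K_C(q)=K_C(q')$ iff $y\in E_C(q,q'')$ for some $q''\in C$ with $K_C(q'')=K_C(q')$. Hence the set of witnesses $u$ and the set $W$ of Definition 5 are intersections of a bounded number of VPA languages of polynomial size. Furthermore,

$$W\subseteq P_{C'}(q')\quad\text{iff}\quad W\cap E_{C'}(q',\dagger)=\emptyset.$$

There are polynomially many tuples to examine, so Step T3 is polynomial. Step T4 is polynomial by Lemma 6. ∎

## Appendix B. Proofs for Section 5

### Proof of Theorem 2

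The upper bound follows from (F2) and Theorem 1.

For hardness, let $H\subseteq\Sigma^*$ be given by a VPA. Extend $\Sigma$ to $\Sigma'$ by a new call $c$, a new return $r$ and a new local letter $\#$. The language

$$H\#\Sigma'^\omega\ \cup\ \Sigma^*\#\{c^jr^j\#^\omega\mid j\ge1\}$$

has a Büchi VPA of polynomial size. If $H=\Sigma^*$, it equals $\Sigma^*\#\Sigma'^\omega$ and is ω-regular. If $u\notin H$, its residual by $u\#$ is $\{c^jr^j\#^\omega\mid j\ge1\}$, which has infinitely many residuals. Hardness follows from (F1). ∎

### Proof of Theorem 3

Part (i) follows from Proposition 1 and Theorem 1.

For (ii), recall that 2-EXPTIME equals alternating exponential space (Chandra et al. 1981). Take an alternating machine that always halts, uses $2^k$ cells on the given input, and has two successors for each nonhalting configuration. Here $k$ is polynomial in the input length. A symbol of successor $b\in\{0,1\}$ is a function $N_b$ of the three symbols around the same position in the parent.

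Encode a configuration by local letters as a sequence of $2^k$ cells. Each cell consists of its $k$-bit address and its triple of symbols. Encode an accepting computation tree recursively as

$$c^k\cdot\text{configuration}\cdot(b\cdot\text{subtree})^*\cdot r^k.$$

An accepting node has no child, an existential node has one, and a universal node has both. Let $H$ be the set of encodings. We construct an input-driven program without negation, of polynomial size, for $H\#\Sigma^\omega$.

All conditions except the successor relation are checked by polynomially many deterministic VPAs of polynomial size, which stop at $\#$. They check the tree shape, the initial configuration, the overlap of adjacent triples, and each bit of the address counter. The program runs them in conjunction.

At every node, the program also starts the following check of the successor relation.

1. While reading $c^k$, it branches by conjunction over all addresses. On the $j$-th call, one conjunct pushes $(j,0)$ and the other pushes $(j,1)$. Later calls in these branches push only symbols that are not of this form.
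2. Each branch guesses a cell of the node's configuration and remembers its triple $t$.
3. For each child $b$, one conjunct guesses a cell of the child's configuration with middle symbol $N_b(t)$. Another conjunct skips the child, recognizing its end by a marker pushed on its first call.
4. For each address bit of a guessed cell, a conjunct remembers the bit and its index $j$. It continues until it pops a symbol $(j,b')$, and succeeds iff $b'$ is the remembered bit.

These checks succeed iff every child is the stated successor of its parent. Each has a finite derivation when it succeeds, and all can be written in the forms of Definition 1.

Add a conjunct checking that $\#$ is followed by $c^jr^j\#$ for some $j\ge1$. If $H=\emptyset$, the resulting language is empty and hence ω-regular. If $u\in H$, its residual by $u\#$ has infinitely many residuals. So an equivalent monadic program exists iff the machine rejects. This proves (ii).

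For (iii), take a machine that runs a binary counter on $2^k$ cells, branches universally at every increment, and finally accepts. Then $H$ is finite and nonempty, and its words have length at least $2^T$, where $T=2^{\Omega(2^k)}$. The language $H\#\Sigma^\omega$ is ω-regular, so it has a monadic program by (i).

Every Büchi automaton for this language has at least $2^T$ states. Otherwise, removing cycles from an accepting run before the first $\#$ would give a shorter word in $H$. By Proposition 1(i), every monadic program for the language has $\Omega(T)$ predicates. ∎
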